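# Consistency of entropic-risk variational inference: a counterexample and a short corrected proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropic-risk variational inference (Ent-VI) moves the logarithm in the variational loss outside the posterior average. The main theorem of Futami et al. (2022) bounds its expected squared Hellinger error. We show that this theorem is false as stated, so it has no proof at full strength. For every choice of the two temperatures, there is a fixed, well-specified model that meets all its assumptions and on which Ent-VI is inconsistent. We then prove two corrected versions from one change of measure. With bounded likelihood ratios and enough regularization, the published bound holds without its remainder term. With a Gaussian prior and a mean-field Gaussian family in dimension $d$, it holds for every model with remainder $O(d/N)$ when the temperature $\alpha$ is below $2/3$. Larger $\alpha$ costs a factor of order $1/(1-\alpha)$, which is unavoidable as $\alpha\to1$.

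## 1 INTRODUCTION

Variational inference (VI) selects a distribution over parameters by balancing an averaged log-loss against the divergence from a prior. Predictive variants score the averaged model instead, which can help under misspecification (Masegosa, 2020; Morningstar et al., 2022). Futami et al. (2022) placed both approaches in a single family, Ent-VI. Their Theorem 1 asserts that Ent-VI also estimates parameters well, at essentially the rate of tempered VI.

Anyone who tries to simplify its proof meets a difficulty. The Ent-VI loss is nonlinear in the variational distribution, so a small mass on an overfitting parameter can earn a large reward. This raises two questions: i) do the published assumptions exclude such overfitting, and ii) if not, when is there a short, valid proof?

First, we answer i) in the negative with an explicit counterexample. A correct theorem therefore needs different hypotheses, and our positive results are not the published theorem in its full generality.

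Next, we answer ii) in two settings. One allows any prior and variational family but bounds the likelihood ratio. The other allows any model but takes the prior and variational family to be Gaussian, as in the example from which Futami et al. derive their rate.

Finally, we show that even in the Gaussian setting the published bound fails for $\alpha$ close to one.

## 2 RELATED WORK

The change-of-measure analysis of tempered posteriors is due to Zhang (2006) and Bhattacharya et al. (2019). Alquier and Ridgway (2020) extended it to VI. Our Lemma 1 is their argument, run on an auxiliary parameter space. For the Ent-VI bound itself, we know of no argument other than that of Futami et al. (2022), and of no earlier correction.

Other guarantees for predictive objectives mainly concern predictive risk. Sheth and Khardon (2020) analyzed direct loss minimization, and we associate with their work the idea of randomizing the variational parameters in the analysis. Wei and Khardon (2022) observed overfitting of this objective in neural networks. McLatchie et al. (2025) obtained rates near $N^{-1/2}$ with stronger regularization, under uniform convergence or moment conditions. Javeed et al. (2026) studied the error of approximate solutions. Our bounds concern the Hellinger error of a parameter drawn from the solution.

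Our counterexamples adapt the oscillating histograms that Barron et al. (1999) used against the ordinary posterior. The added ingredient in Theorem 1 is a small mixture weight, which defeats any fixed amount of tempering. Our Gaussian proof uses a case of the reverse hypercontractive inequality of Borell (1982). We prove that case in full by the martingale method of Neveu (1976). Placing a prior on a grid of variances is a familiar PAC-Bayesian device (Langford and Caruana, 2001).

## 3 PRELIMINARIES

This section fixes notation and records the published statement.

### 3.1 Notations and settings

The data $x_1,\dots,x_N$ are i.i.d. with density $\nu$, and $\mathbb E$ without a subscript averages over them. The model consists of jointly measurable densities $p_\theta(x)$, $\theta\in\Theta\subseteq\mathbb R^d$. The prior is $\pi$ and the variational family is $\mathcal Q$. On $\{\nu>0\}$ put $r_\theta=p_\theta/\nu$. Define

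$$h(\theta):=\mathrm{Hel}^2(\nu,p_\theta)=\tfrac12\int(\sqrt\nu-\sqrt{p_\theta})^2=1-\mathbb E_\nu\sqrt{r_\theta},\qquad R(q):=\mathbb E_q h(\theta).$$

Up to a term free of $q$, the Ent-VI objective is

$$J(q):=-\frac1{\gamma N}\sum_{n=1}^N\ln\mathbb E_q\, r_\theta(x_n)^\gamma+\frac{\mathrm{KL}(q|\pi)}{\alpha N}.\tag{1}$$

We write $\hat q$ for a measurable minimizer over $\mathcal Q$ with finite objective value. We will use the following consequence of Jensen's inequality, for $Z\ge0$ and $0<s\le t$:

$$\mathbb E_q\ln Z\le\tfrac1s\ln\mathbb E_q Z^s\le\tfrac1t\ln\mathbb E_q Z^t.\tag{2}$$

### 3.2 The published statement

Let $\theta^*$ minimize $\mathrm{KL}(\nu|p_\theta)$.

**Assumption 1.** Some $q_N\in\mathcal Q$ satisfies $\mathbb E_{q_N}\mathbb E_\nu\ln(p_{\theta^*}/p_\theta)\le\epsilon_N$ and $\mathrm{KL}(q_N|\pi)\le N\epsilon_N$.

**Assumption 2.** For positive constants $H_0,\tilde\sigma,\lambda_0$, we have $\mathbb E_{\hat q}[-\ln\hat q]\le H_0$, and $\mathbb E_{\hat q}e^{\lambda\ln\pi}\le e^{\lambda^2\tilde\sigma^2}$ for $0<\lambda<\lambda_0$.

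Set

$$B_N:=\mathrm{KL}(\nu|p_{\theta^*})+\frac{1+\alpha}{\alpha}\epsilon_N .$$

Theorem 1 of Futami et al. (2022) claims that, for $0<\alpha<1$ and $0<\gamma<2N/(4N+\alpha)$, these assumptions imply

$$\mathbb E R(\hat q)\le B_N+\frac{2\tilde\sigma^2+H_0^2}{N\alpha^2}.\tag{3}$$

Every admissible $\gamma$ is below $1/2$, and every $\gamma\in(0,1/2)$ is admissible for large $N$.

## 4 METHOD

Section 4.1 refutes Eq. (3), and Section 4.2 gives the corrected bounds. Sections 4.3 and 4.4 discuss their sharpness and the idea of the proof.

### 4.1 Inconsistency of Ent-VI

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$. There are a constant $c_0>0$, a well-specified model with uniformly bounded log-loss, and a family $\mathcal Q_0$ of densities on $\Theta=[0,1)$, all independent of $N$, with the following properties. For the uniform prior and any family of densities $\mathcal Q\supseteq\mathcal Q_0$:*

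*i) Assumption 1 holds with $\epsilon_N=(\ln2)/N$, and Assumption 2 holds with any positive constants.*

*ii) For every $N\ge1/\alpha$ and every sample, every minimizer of $J$ satisfies $R(\hat q)\ge c_0$.*

*For $\mathcal Q=\mathcal Q_0$, a measurable minimizer exists.*

Appendix A contains the proof. The right side of Eq. (3) is $O(1/N)$ in this example, so Eq. (3) fails for all large $N$. The members of $\mathcal Q_0$ are mixtures of at most two uniform distributions, and enlarging the family does not help.

Three steps of the published argument are invalid. The equation numbers in this list are those of Futami et al. (2022).

1. The dual optimizer $q^*\propto\hat q\,p_\theta(x_n)^\gamma$ in their Eq. (49) depends on $n$. Their Eq. (50) treats it as one distribution for the whole sample.
2. Their Eq. (58) drops $\int q^*\ln q^*$ from an upper bound. This term can be positive and of order $N$, as it is when the competitor in Appendix A is tilted.
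3. Their Eq. (53), the Rényi comparison $D_{1/2}\le\frac{1-\alpha}{\alpha}D_\alpha$, requires $\alpha\le1/2$. Two unit-variance Gaussians with different means violate it for every $\alpha>1/2$.

Redefining the estimator through one shared dual variable, as in their Eq. (10), does not rescue the claim. Remark 1 shows that the same counterexample applies.

### 4.2 Convergence property of Ent-VI

Both results below allow misspecification and cover the whole published range of $\gamma$. Neither needs Assumption 2.

**Theorem 2.** *Let Assumption 1 hold and let $0<\gamma\le1/2$. Suppose that $r_\theta\le L$ for all $\theta$ and that $0<\alpha\le\min\{1/8,\,1/(2\sqrt L)\}$. Then, for any prior and any variational family,*

$$\mathbb E R(\hat q)\le B_N .$$

**Theorem 3.** *Let Assumption 1 hold, and let $0<\gamma\le1/2$ and $0<\alpha<1$. Suppose that $\pi$ and all members of $\mathcal Q$ are nondegenerate Gaussians on $\mathbb R^d$ with diagonal covariance. Then, for any model and any $\beta\in[2/3,1)$ with $\beta>\alpha$,*

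$$\mathbb E R(\hat q)\le\frac1{2(1-\beta)}\left(\beta B_N+\frac dN\ln\frac{150}{\beta-\alpha}\right).\tag{4}$$

The proofs are in Appendices B and C. For $\alpha<2/3$, the choice $\beta=2/3$ gives $B_N$ the coefficient one, as in Eq. (3). In particular,

$$\mathbb E R(\hat q)\le B_N+\frac{11d}{N}\qquad\text{for }\alpha\le\tfrac12 .$$

Thus, in the Gaussian setting with $\alpha\le1/2$, Eq. (3) holds exactly as printed once $2\tilde\sigma^2+H_0^2\ge3d$. The constants in Assumption 2 can always be enlarged to meet this condition.

For example, suppose that $|\ln p_\theta(x)-\ln p_{\theta'}(x)|\le M(x)\|\theta-\theta'\|$ with $\mathbb E_\nu M<\infty$, and that $\mathcal Q$ contains the isotropic Gaussians. Then $q_N=\mathcal N(\theta^*,N^{-2}I_d)$ gives $\epsilon_N=O(\ln N/N)$. For a well-specified model, Theorem 3 therefore establishes the rate $O(\ln N/N)$ announced by Futami et al., for every $\alpha\in(0,1)$.

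### 4.3 Necessity of the restrictions

Appendix A gives inconsistency with likelihood ratios at most $L$ once $\alpha$ exceeds a constant times $L^{-\gamma}\ln L$. Since $\gamma$ may approach $1/2$, the exponent of $L$ in Theorem 2 cannot be improved uniformly in $\gamma$.

In Theorem 3, the choice $\beta=(2+\alpha)/3$ gives $B_N$ a coefficient of order $1/(1-\alpha)$. This order is necessary.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$. Let $\pi=\mathcal N(0,1)$, and let $\mathcal Q$ consist of all nondegenerate Gaussians on $\mathbb R$. There are well-specified models, one for each $N$, that satisfy Assumptions 1 and 2 with $\tilde\sigma=1$ and $H_0=O(\ln N)$, and for which*

$$B_N\to\frac{1-\alpha^2}{\alpha},\qquad\liminf_{N\to\infty}\mathbb E R(\hat q)>\frac17 .$$

Appendix D contains the proof. For $\alpha\ge0.94$, it shows that Eq. (3) fails even in the Gaussian setting.

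### 4.4 Intuition of the proof

A change of measure needs one distribution for all $N$ observations, whereas the dual form of the entropic risk supplies a different one for each. We therefore avoid duality. We bound the entropic loss from below by an ordinary expected loss, under a distribution that is the same for every observation.

For bounded ratios, the inequality $\ln t\le t-1$ does this. For Gaussians, we write $q$ as a mixture of slightly narrower Gaussians and regard each component as a parameter of a new model. One change of measure then finishes both proofs. The dual optimizer, the entropy comparison, the Rényi comparison and the separate treatment of misspecification are no longer needed.

## 5 CONCLUSION

Assumptions 1 and 2 do not make Ent-VI consistent. The intended bound has a short proof once either the likelihood ratio or the variational family is controlled, and the announced rate for mean-field Gaussians is correct. In the Gaussian setting, we have not determined whether the coefficient one on $B_N$ is attainable for $2/3\le\alpha<0.94$, or whether the remainder $O(d/N)$ can be reduced.

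# Supplementary Material

## A PROOF OF THEOREM 1 (INCONSISTENCY)

**Construction.** Choose an integer $K\ge25$ so large that

$$L:=\frac{K+1}2\quad\text{and}\quad w:=\frac{\alpha}{\ln(2eK)}\quad\text{satisfy}\quad L^{-\gamma}\le\frac w{16}.$$

Let $\nu$ and $\pi$ be uniform on $[0,1)$. For $m\ge1$, cut the sample space into $Km$ equal bins, and let $\mathcal S_m$ be the collection of unions of exactly $m$ bins. Each $S\in\mathcal S_m$ has length $1/K$, and $|\mathcal S_m|=\binom{Km}{m}\le(eK)^m$.

Partition $\Theta$ into $I_0=[0,1/2)$ and intervals $I_{m,S}$, for $m\ge1$ and $S\in\mathcal S_m$, of lengths

$$|I_{m,S}|=2^{-m-1}/|\mathcal S_m|\ge\tfrac12(2eK)^{-m}.$$

Set $p_\theta=\nu$ on $I_0$, and $p_\theta=\frac12(1+K\mathbf 1_S)$ on $I_{m,S}$. Then $1/2\le r_\theta\le L$. For $\theta\notin I_0$, subadditivity of the square root gives

$$h(\theta)\ge1-2^{-1/2}(1+K^{-1/2})\ge1/7 .$$

Let $u_0$ and $u_{m,S}$ be the uniform densities on these intervals. The family $\mathcal Q_0$ consists of $u_0$ and all the mixtures $q_{m,S}=(1-w)u_0+wu_{m,S}$.

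**Assumptions.** The choice $q_N=u_0$ gives $\epsilon_N=(\ln2)/N$. Every density on $[0,1)$ has entropy at most zero, and $\ln\pi=0$. This proves i).

**Existence.** We have $\mathrm{KL}(q_{m,S}|\pi)\ge(wm-1)\ln2$ and $J(q)\ge-\ln L+\mathrm{KL}(q|\pi)/(\alpha N)$. Also, $J(u_0)=(\ln2)/(\alpha N)$. For each $N$, the minimization over $\mathcal Q_0$ thus reduces to a finite set that does not depend on the sample, so a measurable minimizer exists.

**Lower bound.** Any sample of size $N$ lies in some $S\in\mathcal S_N$. For $q=q_{N,S}$, we have $\mathbb E_q r_\theta(x_n)^\gamma\ge wL^\gamma$ for every $n$. By convexity and $N\ge1/\alpha$,

$$\mathrm{KL}(q|\pi)\le\ln2+wN\ln(2eK)\le2\alpha N .$$

Now let $t=\hat q(\Theta\setminus I_0)$. Then $\mathbb E_{\hat q}r_\theta(x_n)^\gamma\le1+tL^\gamma$, and so

$$-\tfrac1\gamma\ln(1+tL^\gamma)\le J(\hat q)\le J(q_{N,S})\le-\tfrac1\gamma\ln(wL^\gamma)+2 .$$

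Since $e^{-2\gamma}\ge1/8$, this gives $t\ge w/8-L^{-\gamma}\ge w/16$. Hence $R(\hat q)\ge w/112=:c_0$. ∎

**Remark 1.** With one shared dual variable, the loss in Eq. (1) becomes $-\gamma^{-1}\ln\mathbb E_q\prod_n r_\theta(x_n)^{\gamma/N}$. The product equals $1$ on $I_0$, equals $L^\gamma$ on $I_{N,S}$, and never exceeds $L^\gamma$. The proof therefore applies unchanged.

## B PROOF OF THEOREM 2 (BOUNDED RATIOS)

### B.1 Change of measure

**Lemma 1.** *Let Assumption 1 hold. Independently of the data, fix a probability measure $\Pi$ on a space $\mathcal U$ and measurable functions $f_u(x)\ge0$ and $c(u)\in[0,1]$ with $\mathbb E_\nu f_u\le1-c(u)$. Let $a,\beta>0$ and $D\ge0$. Suppose that each $q\in\mathcal Q$ admits a probability measure $\rho$ on $\mathcal U$ such that*

*(a) $\mathbb E_\rho c(u)=aR(q)$;*

*(b) $\mathbb E_\rho\ln f_u(x)\ge\frac\beta\gamma\ln\mathbb E_q r_\theta(x)^\gamma$ whenever the right side is finite;*

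*(c) $\mathrm{KL}(\rho|\Pi)\le\frac\beta\alpha\mathrm{KL}(q|\pi)+D$.*

*Then $a\,\mathbb E R(\hat q)\le\beta B_N+D/N$.*

*Proof.* Put $F(u)=e^{Nc(u)}\prod_nf_u(x_n)$ and $W=\mathbb E_\Pi F$. Independence and $1-c\le e^{-c}$ give $\mathbb EW\le1$.

Fix the sample, and take the $\rho$ associated with $\hat q$. Jensen's inequality, applied to $F/(d\rho/d\Pi)$ under $\rho$, gives

$$\mathbb E_\rho\ln F-\mathrm{KL}(\rho|\Pi)\le\ln W\le W-1 .$$

Substituting (a)–(c), we obtain

$$aR(\hat q)\le\beta J(\hat q)+(D+W-1)/N .$$

By minimality and Eq. (2),

$$J(\hat q)\le J(q_N)\le-\frac1N\sum_n\mathbb E_{q_N}\ln r_\theta(x_n)+\frac{\epsilon_N}\alpha .$$

The last expression has expectation at most $B_N$ by Assumption 1. Taking expectations completes the proof. ∎

### B.2 Proof

Put $s_\theta=\sqrt{r_\theta}-1$, so that $\mathbb E_\nu s_\theta=-h(\theta)$ and $\mathbb E_\nu s_\theta^2\le2h(\theta)$. Let $f_\theta=e^{2\alpha s_\theta}$. We have $2\alpha s_\theta\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Hence

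$$\mathbb E_\nu f_\theta\le1-2\alpha h(\theta)+8\alpha^2h(\theta)\le1-\alpha h(\theta).$$

By Eq. (2) and $\ln t\le t-1$,

$$\frac\alpha\gamma\ln\mathbb E_qr_\theta^\gamma\le2\alpha\ln\mathbb E_q\sqrt{r_\theta}\le2\alpha\,\mathbb E_qs_\theta=\mathbb E_q\ln f_\theta .$$

Apply Lemma 1 with $\Pi=\pi$, $\rho=q$, $c=\alpha h$, $a=\beta=\alpha$ and $D=0$. ∎

## C PROOF OF THEOREM 3 (GAUSSIAN FAMILIES)

### C.1 A Gaussian inequality

**Lemma 2** (a case of Borell, 1982)**.** *Let $(X^i,Y^i)$, $i=1,\dots,d$, be independent pairs of jointly Gaussian standard variables, with correlations $b_i$ satisfying $|b_i|\le1/2$. If $g\ge0$ is measurable and not almost everywhere zero, then*

$$\mathrm E\ln\mathrm E[g(Y)\mid X]\ge\tfrac43\ln\mathrm E\,g(Y)^{3/4},$$

*where $\mathrm E$ averages over these variables.*

*Proof.* First let $g$ be bounded above and away from zero, and put $\varphi(X)=-\ln\mathrm E[g(Y)\mid X]$. Realize $(X,Y)$ as the time-one values of standard Brownian motions $(X_t,Y_t)$ with the same correlations. The processes

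$$P_t=\mathrm E[\varphi(X_1)\mid X_t],\qquad V_t=\mathrm E[g(Y_1)^{3/4}\mid Y_t]$$

are bounded Brownian martingales, and $V$ is bounded away from zero. Write $dP=\xi\cdot dX$ and $dV=V\zeta\cdot dY$. By Itô's formula, the drift of $M=e^PV^{4/3}$ is

$$M\Big(\tfrac12\|\xi\|^2+\tfrac43\sum_ib_i\xi_i\zeta_i+\tfrac29\|\zeta\|^2\Big)\ge\tfrac M2\Big(\|\xi\|-\tfrac23\|\zeta\|\Big)^2\ge0 .$$

Since $M$ is bounded, it is a submartingale. Therefore

$$e^{\mathrm E\varphi(X)}\big(\mathrm E\,g(Y)^{3/4}\big)^{4/3}=M_0\le\mathrm EM_1=\mathrm E\frac{g(Y)}{\mathrm E[g(Y)\mid X]}=1,$$

which is the claim.

For bounded $g$, apply this to $g+\delta$ and let $\delta\downarrow0$. For general $g$, apply the bounded case to $\min(g,k)$ and let $k\uparrow\infty$. Both limits follow from monotone convergence. In the second, the inequality at $k=1$ supplies an integrable lower bound. ∎

### C.2 Proof

After a coordinatewise affine change of $\theta$, we may assume $\pi=\mathcal N(0,I_d)$. Put $a=2(1-\beta)$ and $\eta=\beta-\alpha$, both in $(0,1)$.

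**The auxiliary model.** On the grid $T=\{(7/6)^k:k\in\mathbb Z\}$, define the probability weights $\omega(t)=e^{-\eta|\ln t|/2}/Z$. Summing the geometric series gives

$$Z\le1+\frac4{\eta\ln(7/6)}\le\frac{27}\eta .$$

Let $\mathcal U=\mathbb R^d\times T^d$ and $\Pi=\pi\otimes\omega^{\otimes d}$. For $u=(z,\tau)$, set

$$\kappa_u=\mathcal N(z,\operatorname{diag}\tau),\qquad f_u(x)=\mathbb E_{\kappa_u}r_\theta(x)^\beta,\qquad c(u)=aR(\kappa_u).$$

The weighted AM–GM inequality gives $r^\beta\le a\sqrt r+(1-a)r$. Since $\mathbb E_\nu r_\theta\le1$, it follows that $\mathbb E_\nu f_u\le1-c(u)$.

Given $q=\mathcal N(m,\operatorname{diag}v)$, choose $\tau_i\in T\cap[\frac34v_i,\frac78v_i)$ for each $i$, and let

$$\rho=\mathcal N(m,\operatorname{diag}(v-\tau))\otimes\delta_\tau .$$

We check the three conditions of Lemma 1.

**Condition (a).** If $u\sim\rho$ and $\theta\sim\kappa_u$, then $\theta\sim q$. Hence $\mathbb E_\rho c=aR(q)$.

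**Condition (b).** Under this joint law, $z_i$ and $\theta_i$ have correlation $\sqrt{1-\tau_i/v_i}\le1/2$. Apply Lemma 2 to the standardized variables, and then Eq. (2) with $\gamma\le1/2\le3\beta/4$:

$$\mathbb E_\rho\ln f_u(x)\ge\tfrac43\ln\mathbb E_qr_\theta(x)^{3\beta/4}\ge\tfrac\beta\gamma\ln\mathbb E_qr_\theta(x)^\gamma .$$

**Condition (c).** With $\psi(t)=t-1-\ln t$, we have $\mathrm{KL}(q|\pi)=\frac12\sum_i(m_i^2+\psi(v_i))$ and

$$\mathrm{KL}(\rho|\Pi)=\tfrac12\sum_i\big(m_i^2+\psi(v_i-\tau_i)+\eta|\ln\tau_i|\big)+d\ln Z .$$

From $v_i/8<v_i-\tau_i<v_i$ we get $\psi(v_i-\tau_i)\le\psi(v_i)+\ln8$. From $|\ln t|\le\psi(t)+1$ and $\ln(4/3)<0.3$ we get $|\ln\tau_i|\le\psi(v_i)+1.3$. Thus

$$\mathrm{KL}(\rho|\Pi)\le(1+\eta)\mathrm{KL}(q|\pi)+d\ln\frac{27\sqrt8\,e^{0.65}}\eta\le\frac\beta\alpha\mathrm{KL}(q|\pi)+d\ln\frac{150}\eta .$$

Lemma 1 with $D=d\ln(150/\eta)$ now gives Eq. (4). ∎

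## D PROOF OF PROPOSITION 1 (TEMPERATURES NEAR ONE)

**Construction.** Let $N\ge3$, and let $\nu=\mathbf 1_{[0,1)}$ on the sample space $[0,2)$. Let $A_j\subset[0,1)$ be the set of points whose $j$-th binary digit is zero. In the parameter space, put $G=[0,\delta]$ with $\delta=e^{-(1-\alpha)N}$, and cut $[2,3)$ into $N2^N$ equal intervals $I_j$. Define

$$p_\theta=\Big(1-\frac1N\Big)s_\theta+\frac\nu N,\qquad s_\theta=\begin{cases}\nu,&\theta\in G,\\2\cdot\mathbf 1_{A_j},&\theta\in I_j,\\\mathbf 1_{[1,2)},&\text{otherwise.}\end{cases}$$

Then $1/N\le r_\theta\le2$, and $h(\theta)\ge1-2^{-1/2}-N^{-1/2}$ outside $G$.

The objective is continuous in the mean and variance. Its loss term is bounded and its KL term has compact sublevel sets, so a minimizer exists. The objective depends on finitely many digits of the data, so the minimizer can be chosen measurably.

**Assumptions.** For $I=G$ or $I=I_j$, let $q_I$ be the Gaussian centered at the midpoint of $I$ with standard deviation $|I|/N$. Chebyshev's inequality and the Gaussian KL formula give

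$$q_I(I^c)\le4/N^2,\qquad\mathrm{KL}(q_I|\pi)\le\ln(N/|I|)+5 .\tag{5}$$

The divergence $\mathrm{KL}(\nu|p_\theta)$ vanishes on $G$ and is at most $\ln N$ elsewhere. Thus $q_G$ verifies Assumption 1 with $\epsilon_N=1-\alpha+(\ln N+5)/N$, which gives the stated limit of $B_N$.

Next, $J(\hat q)\le J(\pi)\le\ln N$ implies $\mathrm{KL}(\hat q|\pi)\le N\ln(2N)$. The variance of $\hat q$ is therefore $O(N\ln N)$, and we may take $H_0=O(\ln N)$. Since the prior density is at most one, $\tilde\sigma=1$ is admissible.

**Lower bound.** Binary digits are independent. Hence, with probability $1-(1-2^{-N})^{N2^N}\ge1-e^{-N}$, some $A_j$ with $j\le N2^N$ contains the whole sample. On this event, Eq. (5) gives

$$J(q_{I_j})\le-\ln2+\frac{\ln2}\alpha+o(1)=\frac{1-\alpha}\alpha\ln2+o(1).$$

Now suppose that a Gaussian $q$ has $q(G)\ge1/2$. Its mean lies in $G$, and its standard deviation is at most $\delta$. Therefore $\mathrm{KL}(q|\pi)\ge(1-\alpha)N-1/2$ and $q([2,3))\le\delta^2$. Since $r_\theta\le1$ for $\theta\notin[2,3)$, we have $\mathbb E_qr_\theta(x_n)^\gamma\le1+\delta^2$. Uniformly over such $q$ and over samples,

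$$J(q)\ge\frac{1-\alpha}\alpha-o(1).$$

Because $\ln2<1$, for large $N$ the event above forces $\hat q(G)<1/2$. It follows that

$$\liminf_{N\to\infty}\mathbb ER(\hat q)\ge\tfrac12\big(1-2^{-1/2}\big)>\tfrac17 .\qquad∎$$
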